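\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newenvironment{Remark}{\medskip\refstepcounter{Theorem}\noindent{\it Remark \theTheorem.}}{\hfill$\Box$\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}\Large\bf
The tails of the nonexplosive solution\\
of random coefficient autoregressions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\centerline{\it Abstract}\bigskip

We prove an analogue of Kesten's theorem for random coefficient autoregressions with Lyapunov exponents of both signs. Under density and irreducibility conditions the stationary solution is regularly varying, and its tail index never exceeds one. When the tails are of exact order $1/t$, the centered sample mean has a Cauchy limit.

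\section{Introduction}

Let $d\geq2$ and let $(B_n,W_n)_{n\in\ZZ}$ be i.i.d. with values in $\RR^{d\times d}\times\RR^d$. We study the autoregression
\begin{equation}\label{AR}
U_n=g_n(U_{n-1}):=B_nU_{n-1}+W_n\,.
\end{equation}
Put $\Phi_0=I$, $\Phi_n=B_n\cdots B_1$ and $\Phi_{-n}=(B_0\cdots B_{1-n})^{-1}$ for $n\geq1$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $s_1(a)\geq\dots\geq s_d(a)$ for the singular values of a matrix $a$, and $c,C$ for positive constants which may change from line to line. The standing assumptions are as follows.
\begin{itemize}
\item[(A1)] $E(\|B_1\|^p+\|W_1\|^p)<\infty$ for some $p>2$.
\item[(A2)] For some $m\geq1$ and $\beta>0$, the matrix $\Phi_m$ has a Lebesgue density bounded by $C(1+\|a\|)^{-d^2-\beta}$, $a\in\RR^{d\times d}$.
\item[(A3)] Every element of $SO(d)$ is a limit of positive multiples of products of matrices from the support of $B_1$.
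\item[(A4)] No $x\in\RR^d$ satisfies $g_1(x)=x$ almost surely.
\end{itemize}
They imply that $B_1$ is invertible with $E\|B_1^{-1}\|^{1/2}<\infty$ (see Section~\ref{S2}), so the Lyapunov exponents $\lambda_j=\lim n^{-1}E\log s_j(\Phi_n)$ are finite. Our subject is the partially explosive case:
\begin{itemize}
\item[(A5)] $\lambda_u>0>\lambda_{u+1}$ for some $1\leq u\leq d-1$.
\end{itemize}

By Oseledets' theorem,
\[
L_0^-=\{x:\Phi_{-n}x\to0\}\qquad\text{and}\qquad L_0^+=\{x:\Phi_nx\to0\}
\]
are complementary subspaces of dimensions $u$ and $d-u$, and the convergence is exponentially fast. Let $L_n^\pm=\Phi_nL_0^\pm$ and let $\Pi_n$ be the projection onto $L_n^+$ along $L_n^-$. Equation \eqref{AR} has exactly one stationary solution. Its initial value is the almost surely convergent series
\begin{equation}\label{U0}
U_0=\sum_{k\leq0}\Pi_0\Phi_k^{-1}W_k-\sum_{k\geq1}(I-\Pi_0)\Phi_k^{-1}W_k\,;
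\end{equation}
see \cite{AC} and \cite{Arnold}, Section~5.6. For a constant, purely explosive companion matrix $B$ this formula becomes $U_0=-\sum_{k\geq1}B^{-k}W_k$. That is the solution studied by H\"ausler and Luschgy \cite{HL}, which inherits a finite variance from the noise and obeys the central limit theorem. We shall see that under (A1)--(A5) the solution \eqref{U0} does not even have a mean.

\begin{Remark}\label{RCA}
The scalar model
\[
Y_n=\theta_{n,1}Y_{n-1}+\dots+\theta_{n,d}Y_{n-d}+Z_n
\]
is of the form \eqref{AR}, with $B_n=B(\theta_n)$ the companion matrix with first row $\theta_n^T$ and $W_n=Z_ne_1$. Suppose that $\theta_n$ has a bounded density with compact support on which the last coordinate does not vanish, and that $Z_n\in\mathcal L^p$ is independent of $\theta_n$ and not almost surely zero. Then (A1) and (A4) hold. The rows of $\Phi_d$ are $\theta_n^T\Phi_{n-1}$, $1\leq n\leq d$, and each has a bounded density given the earlier ones. Hence (A2) holds with $m=d$.

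Condition (A3) holds if the interior of the support contains a point $\theta$ for which $B=B(\theta)$ has distinct eigenvalues of a common modulus $\rho$. Indeed, products of length $d$ fill a neighborhood of $B^d$, and the positive powers of $B/\rho$ accumulate at $(B/\rho)^{-d}$. So the positive multiples of products form a semigroup containing a neighborhood of $I$, and hence $SO(d)$. For $d=2$ it suffices that the interior of the support contains a parameter with nonreal roots.
\end{Remark}

If all exponents are negative, the tails of $U_0$ are described by Kesten's theorem \cite{Kesten}: under suitable conditions they are of order $t^{-\kappa}$, where $\kappa>0$ solves $\lim(E\|\Phi_n\|^\kappa)^{1/n}=1$. See \cite{Goldie}, \cite{AM} and \cite{GLP} for later proofs and weaker assumptions, \cite{DM} and \cite{DMe} for triangular and diagonal matrices, and \cite{DMMZ} for stable limit theorems. The case $\lambda_1=0$ is studied in \cite{GMX}. If all exponents are positive, reversing time leads back to Kesten's setting; for $d=1$ the noncausal solutions are classified in \cite{BL}. Exponents of both signs give the random coefficient version of the mixed causal and noncausal autoregressions of econometrics, see e.g. \cite{LS}. We know of no earlier general tail theorem for this case. The closest results are those of Benoist and Bru\`ere \cite{BB} on the existence of stationary laws for random affine subspaces, and the $1/t$ tail bounds and Cauchy limits for resolvents of self-adjoint random operators in \cite{AiM} and \cite{AW}.

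In Section~\ref{S2} we describe $U_0$ as the intersection point of two independent affine subspaces. This point is far away if one of the subspaces is far away or if they are nearly tangent. In Section~\ref{S3} we determine the contribution of each mechanism and obtain the main result, Theorem~\ref{Main}. Near tangencies, which have no counterpart in Kesten's setting, always produce a tail of order at least $1/t$. In Section~\ref{S4} we prove the Cauchy limit theorem and show that it applies to arbitrarily small Gaussian perturbations of a constant coefficient model.

\section{Geometry of the stationary solution}\label{S2}

Let $\F^-=\sigma(g_k:k\leq0)$ and $\F^+=\sigma(g_k:k\geq1)$. We drop the index $0$ from $L_0^\pm$ and $\Pi_0$. For a subspace $V$ let $Q_V$ be the orthogonal projection onto $V^\perp$. Put $y^\pm=Q_{L^\pm}U_0$ and $R_\pm=\|y^\pm\|$. By \eqref{U0},
\begin{equation}\label{ypm}
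y^-=\sum_{k\leq0}Q_{L^-}\Phi_k^{-1}W_k\,,\qquad y^+=-\sum_{k\geq1}Q_{L^+}\Phi_k^{-1}W_k
\end{equation}
and
\begin{equation}\label{split}
U_0=\Pi y^-+(I-\Pi)y^+\,.
\end{equation}
The pair $(L^\pm,y^\pm)$ is $\F^\pm$-measurable. Thus the affine subspaces $y^\pm+L^\pm$, which meet at $U_0$, are independent.

To treat both sides at once, let $(L,y,h)$ stand for either
\[
(L^-,\,y^-,\,g_m\circ\dots\circ g_1)\qquad\text{or}\qquad(L^+,\,y^+,\,(g_0\circ\dots\circ g_{1-m})^{-1})\,.
\]
Write $h(x)=Mx+b$, $l=\dim L$ and $R=\|y\|$. Then $h$ is independent of $(L,y)$, and by stationarity
\begin{equation}\label{fix}
\bigl(ML,\,Q_{ML}(My+b)\bigr)\stackrel{\mathcal D}{=}(L,y)\,.
\end{equation}
Let $M^{(n)}=M_n\cdots M_1$ be a product of independent copies of $M$. Its $(l+1)$-th Lyapunov exponent is negative. Condition (A3) also holds for $M$, because $SO(d)$ is a group in which every element has an $m$-th root.

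Let $G$ be a $d\times d$ matrix with independent $N(0,1)$ entries, and let $\chi_\beta$ be an independent chi variable with $\beta$ degrees of freedom. The density of $G/\chi_\beta$ is proportional to $(1+\operatorname{tr}a^Ta)^{-(d^2+\beta)/2}$, so (A2) says that
\begin{equation}\label{dom}
P(\Phi_m\in\cdot)\leq C\,P(G/\chi_\beta\in\cdot)\,.
\end{equation}
If $H$ is a standard Gaussian $i\times j$ matrix with $i\geq j$, then each diagonal entry of $(H^TH)^{-1}$ is distributed as $\chi_{i-j+1}^{-2}$. Hence
\begin{equation}\label{gauss}
E\,s_j(H)^{-t}<\infty\quad\text{for }0\leq t<i-j+1\,.
\end{equation}
In particular, $\|M\|$, $\|M^{-1}\|$ and their product have moments of every order less than one. H\"older's inequality and $B_1^{-1}=\Phi_m^{-1}B_m\cdots B_2$ give $E\|B_1^{-1}\|^{1/2}<\infty$. We denote by $\mu$ the uniform distribution on the subspaces of any given dimension.

\begin{Lemma}\label{Lbasic}
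On both sides the following assertions hold.

{\rm(a)} $P(MV\in\cdot)\leq C\mu$ for every $l$-dimensional $V$. The law of $L^\pm$ has a bounded $\mu$-density $f_\pm$, which is positive almost everywhere.

{\rm(b)} Let $N(V)=\|Q_{MV}M\|+\|Q_{MV}b\|$. There is $q>1$ such that $E\,N(V)^q\leq C$ for all $l$-dimensional $V$.

{\rm(c)} $y$ is not almost surely equal to a measurable function of $L$.
\end{Lemma}

\textit{Proof.} (a) Both $GV$ and $G^{-1}V$ have law $\mu$. The first assertion follows from \eqref{dom}, and then \eqref{fix} shows that $L$ has a bounded density $f$. Let $D=\{f>0\}$. By \eqref{fix}, $\mu(D\setminus a^{-1}D)=0$ for almost every value $a$ of $M$. The invertible matrices with this property form a closed subsemigroup of $GL(d,\RR)$ which is stable under multiplication by positive scalars. By (A3) it contains $SO(d)$. Integration over $SO(d)$ gives $\mu(D)(1-\mu(D))=0$, so $\mu(D)=1$.

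(b) On the minus side, $N(V)\leq\|M\|+\|b\|\in\mathcal L^p$. On the plus side, $M=\Phi^{-1}$ and $b=-Mb'$, where $\Phi$ is a copy of $\Phi_m$ and $b'\in\mathcal L^p$. Since $(MV)^\perp=\Phi^TV^\perp$, the number $\|Q_{MV}M\|^{-1}$ is the least singular value of $\Phi^T$ restricted to $V^\perp$. As $\dim V^\perp\leq d-1$, \eqref{dom} and \eqref{gauss} bound the moments of $\|Q_{MV}M\|$ of any order less than two, uniformly in $V$. Now use H\"older's inequality and $p>2$.

(c) Suppose that $y+L=S(L)$ almost surely for a measurable $S$. Consider the group of invertible affine maps $x\mapsto ax+v$ such that $aS(V)+v=S(aV)$ for $\mu$-almost all $V$. By \eqref{fix} and (a), it contains $h$ almost surely. Its linear parts therefore form a subgroup of $GL(d,\RR)$ containing a set of positive Lebesgue measure. By Steinhaus' theorem this subgroup is open, so it contains $2I$. Hence a homothety of ratio $2$ preserves almost every $S(V)$, and its center $x_0$ lies in almost every $S(V)$. Almost surely, then, $h(x_0)-x_0$ lies in almost every $V$, that is, $h(x_0)=x_0$.

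It follows that $g_1(x_0)=(g_m\circ\dots\circ g_2)^{-1}(x_0)$ almost surely. The two sides are independent, so they equal a constant $x_1$. Then $g_{m+1}\circ\dots\circ g_2$ fixes both $x_0$ and $x_1$, whence $\Phi_m(x_1-x_0)=x_1-x_0$ almost surely. By (A2) we get $x_1=x_0$, which contradicts (A4).\eop

For complementary subspaces $V,V'$ of dimensions $l,d-l$, let $\Pi(V,V')$ be the projection onto $V'$ along $V$. Recall that $\|\Pi(V,V')\|=\|\Pi(V',V)\|$. A \textit{test function} is a bounded Lipschitz function which vanishes near the origin. The next lemma describes near tangencies.

\begin{Lemma}\label{Ltan}
{\rm(a)} $\mu\{V':\|\Pi(V,V')\|>t\}\leq C/t$ for all $V$ and $t>0$.

{\rm(b)} There is a kernel $\Lambda_V(dV',dA)$, $A\in\RR^{d\times d}$, such that for every bounded measurable $f$ and every test function $\varphi$,
\begin{equation}\label{tan}
t\int f(V')\,\varphi\bigl(\Pi(V,V')/t\bigr)\,\mu(dV')\to\int f(V')\,\varphi(A)\,\Lambda_V(dV',dA)
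\end{equation}
as $t\to\infty$, boundedly and in $\mu$-measure as a function of $V$. Each $\Lambda_V$ is nonzero and symmetric in $A$, and $\Lambda_V(\|A\|>t)=c/t$. Under $\Lambda_V$, almost every $A$ has rank one and range in $V\cap V'$, and for each fixed $v\notin V$ we have $Av\neq0$ almost everywhere. The measure $\Lambda=\mu(dV)\Lambda_V(dV',dA)$ is invariant under the orthogonal group, acting on $A$ by conjugation.
\end{Lemma}

\textit{Proof.} By rotation we may take $V=\operatorname{span}(e_1,\dots,e_l)$. Let $V'$ be the column space of a standard Gaussian $d\times(d-l)$ matrix with upper block $H_1$ and square lower block $H_2$. Then
\[
\Pi(V,V')=\begin{pmatrix}0&H_1H_2^{-1}\\0&I\end{pmatrix}.
\]
Let $H$ consist of all columns of $H_2$ but the last. Let $H^\dagger=(H^TH)^{-1}H^T$, and let $n$ be a unit vector orthogonal to the columns of $H$. (If $d-l=1$, then $H$ is empty and $n=1$.) Write the last column of $H_2$ as $Hw+\zeta n$. Then $\zeta$ is $N(0,1)$ and independent of $(H_1,H,w)$, and
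\[
H_2^{-1}=\binom{H^\dagger}{0}+\frac1\zeta\binom{-w}{1}n^T\,.
\]
Thus $\Pi(V,V')=A_0+A_1/\zeta$, where $(A_0,A_1)$ is independent of $\zeta$ and, by \eqref{gauss}, integrable. This proves (a).

Regard $V'=V'(\zeta)$ as a function of $\zeta$. Almost surely $H_1\binom{-w}{1}\neq0$. Hence the $d\times(d-l)$ matrix still has full rank at $\zeta=0$, the function $V'(\zeta)$ is continuous there, and $A_1$ has rank one with range in $V\cap V'(0)$. Since $n$ is uniformly distributed up to sign, $A_1v\neq0$ almost surely for $v\notin V$.

Let $f$ be continuous and let $\varphi$ vanish on $\{\|A\|\leq2\varepsilon\}$. The event $\{\|A_0\|>\varepsilon t\}$ has probability $o(1/t)$. On its complement substitute $\zeta=x/t$; the integrand then vanishes for $|x|>\|A_1\|/\varepsilon$. By dominated convergence the left side of \eqref{tan} tends to
\[
\frac1{\sqrt{2\pi}}\,E\int_\RR f(V'(0))\,\varphi(A_1/x)\,dx\,.
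\]
This defines $\Lambda_V$. The kernel is equivariant under orthogonal maps, being a limit of equivariant kernels. By invariance, the $V'$-marginal of $\Lambda$ on $\{\|A\|>\varepsilon\}$ is a multiple of $\mu$. Together with (a), applied with $d-l$ in place of $l$, this shows that both sides of \eqref{tan} have $\mathcal L^1(\mu)$-norm at most $C\int|f|\,d\mu$. The assertion for measurable $f$ follows by approximation. Boundedness follows from (a).\eop

Parts (a) of the two lemmas give
\begin{equation}\label{weg}
P(\|\Pi\|>t\mid\F^\pm)\leq C/t\,,\qquad t>0\,.
\end{equation}

\section{Tail asymptotics via transfer operators}\label{S3}

For $0\leq t\leq1$ define
\[
k_-(t)=\lim_{n\to\infty}\bigl(E\,s_{u+1}(\Phi_n)^t\bigr)^{1/n},\qquad k_+(t)=\lim_{n\to\infty}\bigl(E\,s_u(\Phi_n)^{-t}\bigr)^{1/n}
\]
and $k=\max(k_-,k_+)$. By Lemma~\ref{Lop} below, these limits exist. They are continuous and log-convex, equal to one at $t=0$ and less than one for small $t>0$. There are three cases.
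\begin{itemize}
\item[(i)] If $k(1)>1$, let $\kappa$ be the solution of $k(\kappa)=1$ in $(0,1)$ and $\gamma(t)=t^{-\kappa}$.
\item[(ii)] If $k(1)=1$, let $\kappa=1$ and $\gamma(t)=t^{-1}\log t$.
\item[(iii)] If $k(1)<1$, let $\kappa=1$ and $\gamma(t)=t^{-1}$.
\end{itemize}

\begin{Theorem}\label{Main}
Assume {\rm(A1)--(A5)}. There is a measure $\nu$ on $\RR^d\setminus\{0\}$, homogeneous of order $-\kappa$ and finite away from the origin, such that
\[
\gamma(t)^{-1}E\varphi(U_0/t)\to\int\varphi\,d\nu\quad\text{as }t\to\infty
\]
for every test function $\varphi$. For every $\xi\in\RR^d\setminus\{0\}$,
\[
\lim_{t\to\infty}\frac{P(\langle\xi,U_0\rangle>t)}{\gamma(t)}=\nu\{x:\langle\xi,x\rangle>1\}\in(0,\infty)\,.
\]
In particular, $E|\langle\xi,U_0\rangle|=\infty$. In cases {\rm(ii)} and {\rm(iii)} the measure $\nu$ is symmetric.
\end{Theorem}

We prepare the proof by finding the tails of $y^-$ and $y^+$. The method combines Goldie's comparison of the affine and the linear recursion \cite{Goldie} with the Mellin transform, as in \cite{Guiv}. The use of Landau's theorem to prove positivity of a tail constant is known from the causal case, see \cite{BDGHU}.

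Let $\X$ be the compact manifold of pairs $x=(V,v)$, where $\dim V=l$ and $v$ is a unit vector in $V^\perp$. For invertible $a$ put
\[
\sigma(a,x)=\|Q_{aV}av\|\,,\qquad a\cdot x=\bigl(aV,\,Q_{aV}av/\sigma(a,x)\bigr)\,.
\]
This is a group action, $SO(d)$ acts transitively, and $\sigma(a'a,x)=\sigma(a',a\cdot x)\sigma(a,x)$. Define
\[
T_zF(x)=E\bigl(\sigma(M,x)^zF(M\cdot x)\bigr)\,.
\]
Fix $q'\in(1,q)$, and let $C^\eta$ be the space of $\eta$-H\"older functions on $\X$.

\begin{Lemma}\label{Lop}
For all small $\eta>0$, the operators $T_z$, $-\eta<\operatorname{Re}z<q'$, form a holomorphic family of compact operators on $C^\eta$. For real $t$, the spectral radius $r(t)$ of $T_t$ is an algebraically simple eigenvalue, with an eigenfunction $w_t>0$ and an eigenprobability $\pi_t$ of full support. It is not an eigenvalue of $T_{t+i\tau}$ for real $\tau\neq0$. The function $r$ is analytic and log-convex, with $r(0)=1$ and $r'(0)<0$. On $[0,1]$ we have $r=k_\pm^m$, according to the side.
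\end{Lemma}

\textit{Proof.} Let $\delta(a)=\|a\|\|a^{-1}\|$. We have $\|a^{-1}\|^{-1}\leq\sigma(a,x)\leq\|Q_{aV}a\|$. The maps $x\mapsto a\cdot x$ and $x\mapsto\log\sigma(a,x)$ have Lipschitz constants at most $C\delta(a)^K$ for some fixed $K$. With $t=\operatorname{Re}z$ it follows that
\begin{align*}
&|\sigma(a,x)^zF(a\cdot x)-\sigma(a,x')^zF(a\cdot x')|\\
&\qquad\leq C\|F\|_{C^\eta}\bigl(\sigma(a,x)^t+\sigma(a,x')^t\bigr)\,\delta(a)^{K\eta}\operatorname{dist}(x,x')^\eta\,,
\end{align*}
locally uniformly in $z$. Let $\eta$ be small. By Lemma~\ref{Lbasic}(b) and H\"older's inequality, restricting the expectation in $T_z$ to an event $D$ gives an operator on $C^\eta$ of norm at most $CP(D)^c$. Hence $T_z$ is a locally uniform norm limit of operators in which the density of $M$ is replaced by a smooth function with compact support in $GL(d,\RR)$. Such operators are holomorphic in $z$. They map $C(\X)$ boundedly into $C^1(\X)$, as one sees by writing $x=o\cdot x_0$ with $o\in SO(d)$ and substituting $ao^{-1}$ for $a$. This proves the first assertion.

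Since $T_t1\geq c$, we have $r(t)>0$. The Krein--Rutman theorem says that a positive spectral radius of a compact operator preserving a total cone is an eigenvalue of the operator and of its adjoint, with positive eigenvectors (\cite{Deimling}, Theorem~19.2). This provides $w_t\geq0$ and $\pi_t$. By (A3), if $F\geq0$ is not identically zero, then $\sum_{j\leq n}T_t^jF>0$ everywhere for some $n$. Thus $w_t>0$ and $\pi_t$ has full support. If $F$ is another real eigenfunction for $r(t)$, then $F-\min(F/w_t)\,w_t$ is a nonnegative eigenfunction with a zero, so it vanishes. As $\pi_t(w_t)>0$, the eigenvalue is algebraically simple. We normalize by $\pi_t(w_t)=1$. Comparing $1$ with $w_t$ gives
\begin{equation}\label{growth}
c\,r(t)^n\leq E\,\sigma(M^{(n)},x)^t\leq C\,r(t)^n\,,\qquad x\in\X\,.
\end{equation}
Hence $r$ is log-convex and continuous, and by perturbation theory it is analytic.

Suppose $T_{t+i\tau}F=r(t)F$ with $F\neq0$. Then $r(t)|F|\leq T_t|F|$, and integration against $\pi_t$ forces equality. So $|F|$ is a multiple of $w_t$, and the argument of $\sigma(M,x)^{i\tau}F(M\cdot x)$ is almost surely constant. Given $M/\|M\|$, the law of $\|M\|$ has no atoms. Therefore $\tau=0$.

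Let $V_a$ be spanned by the last $d-l$ right singular vectors of $a$. Let $J_a(x)$ be the absolute determinant of the orthogonal projection from $V+\RR v$ onto the span of the first $l+1$ right singular vectors. Then
\begin{equation}\label{sing}
s_{l+1}(a)\,J_a(x)\leq\sigma(a,x)\leq s_{l+1}(a)\,\|\Pi(V,V_a)\|\,.
\end{equation}
The upper bound holds because $Q_{aV}av=Q_{aV}a\Pi(V,V_a)v$. For the lower bound, note that $\sigma(a,x)$ is the quotient of the factors by which $a$ multiplies volumes in $V+\RR v$ and in $V$. The first is at least $s_1\cdots s_{l+1}J_a(x)$ and the second is at most $s_1\cdots s_l$.

The $V$-marginal of $\pi_0=\pi_0T_0$ is at most $C\mu$. By \eqref{sing} and Lemma~\ref{Ltan}(a),
\[
n\,r'(0)=\int E\log\sigma(M^{(n)},x)\,\pi_0(dx)\leq E\log s_{l+1}(M^{(n)})+C\,,
\]
so $r'(0)<0$. Next integrate the $t$-th power of \eqref{sing} over the uniform distribution on $\X$ and use \eqref{growth}. For $0\leq t<1$ this gives $(E\,s_{l+1}(M^{(n)})^t)^{1/n}\to r(t)$. For $t=1$ it shows that the upper limit is at most $r(1)$. By Jensen's inequality the lower limit is at least $r(t')^{1/t'}$ for every $t'\in(0,1)$, so the limit is $r(1)$. Since $s_{d-u+1}(a^{-1})=1/s_u(a)$, this identifies $k_\pm$ along multiples of $m$. The other indices are covered by $s_j(\Phi_{n+1})\leq\|B_{n+1}\|s_j(\Phi_n)$ and independence.\eop

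We use two classical facts (\cite{Widder}, Chapters II and V). Let $S$ be nondecreasing, let $\int_1^\infty t^{-z}dS(t)$ converge for $\operatorname{Re}z>1$, and suppose that its difference with $c_0/(z-1)$ extends holomorphically to a neighborhood of the line $\operatorname{Re}z=1$. Then $S(t)/t\to c_0$ (Wiener--Ikehara). If $c_0=0$, then the integral converges for some real $z<1$ (Landau).

\begin{Proposition}\label{Pside}
{\rm(a)} If $0<t<q'$ and $r(t)<1$, then $ER^t<\infty$.

{\rm(b)} If $r(\kappa)=1$ for some $\kappa\in(0,1]$, then there is $c>0$ such that
\[
t^\kappa E\bigl(F(L,y/R)1_{\{R>t\}}\bigr)\to c\,\pi_\kappa(F)\quad\text{as }t\to\infty
\]
for all continuous $F$. Moreover, for all Borel sets $D$ and $t>0$,
\begin{equation}\label{ui}
P(R>t,\,L\in D)\leq C\,t^{-\kappa}\mu(D)^{1-\kappa/q}\,.
\end{equation}
\end{Proposition}

\textit{Proof.} (a) Group the series \eqref{ypm} in blocks of length $m$. The norm of block number $n\geq0$ is distributed as $\|Q_{ML}b\|\,\sigma(M^{(n)},x)$, where $x$ consists of $ML$ and the direction of $Q_{ML}b$, and $M^{(n)}$ is independent of $(L,h)$. By \eqref{growth} its $t$-th moment is at most $Cr(t)^n$. This proves (a).

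(b) By log-convexity, $r<1$ on $(0,\kappa)$, $r'(\kappa)>0$ and $r>1$ on $(\kappa,q')$. Take $\eta<\min(\kappa,q'-\kappa)$. For $F\in C^\eta$ let $F_z(V,v)=\|v\|^zF(V,v/\|v\|)$ and $F_z(V,0)=0$. By (a), $\M_z(F)=EF_z(L,y)$ is holomorphic for $0<\operatorname{Re}z<\kappa$. By \eqref{fix},
\[
\M_z(F-T_zF)=E\bigl(F_z(ML,Q_{ML}(My+b))-F_z(ML,Q_{ML}My)\bigr)=:\Delta_z(F)\,.
\]
For $t=\operatorname{Re}z>\eta$, distinguishing whether $\|v\|\leq2\|v'\|$ or not, we find
\[
|F_z(V,v+v')-F_z(V,v)|\leq C\|F\|_{C^\eta}\bigl(\|v'\|^t+\|v'\|^\eta\|v\|^{t-\eta}\bigr)\,.
\]
The integrand in $\Delta_z(F)$ is thus bounded by $C\|F\|_{C^\eta}N(L)^t(1+R^{t-\eta})$. So $\Delta_z$ is a holomorphic family of functionals for $\eta<\operatorname{Re}z<\kappa+\eta$.

By Lemma~\ref{Lop} and compactness, $I-T_z$ is invertible on the line $\operatorname{Re}z=\kappa$ except at $z=\kappa$. There $(I-T_z)^{-1}F$ has the singular part $\pi_\kappa(F)w_\kappa/(r'(\kappa)(\kappa-z))$. Since $\M_z=\Delta_z\circ(I-T_z)^{-1}$, the function
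\[
\M_z(F)-\frac{c_0\pi_\kappa(F)}{\kappa-z}\,,\qquad c_0=\frac{\Delta_\kappa(w_\kappa)}{r'(\kappa)}\,,
\]
extends holomorphically to a neighborhood of this line. For $F\geq0$ apply the Wiener--Ikehara theorem to $S(t)=E(R^{\kappa+1}F(L,y/R)1_{\{1<R\leq t\}})$. It gives $S(t)/t\to c_0\pi_\kappa(F)$. Integration by parts yields the asserted limit with $c=c_0/\kappa\geq0$, first for $F\in C^\eta$ and then for all continuous $F$.

Suppose $c_0=0$. By Landau's theorem $ER^t<\infty$ for some $t\in(\kappa,q')$. Let $y'$ be a copy of $y$ which is conditionally independent of $y$ given $L$. Apply the same $n$ independent copies of $h$ to $y+L$ and $y'+L$. Both images are distributed as $y+L$, so the $t$-th moment of the distance between them is bounded in $n$. By \eqref{growth} this moment is at least $c\,r(t)^nE\|y-y'\|^t$. Since $r(t)>1$, we get $y=y'$ almost surely, contrary to Lemma~\ref{Lbasic}(c).

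Finally, \eqref{fix}, Lemma~\ref{Lbasic} and Markov's inequality give
\begin{align*}
P(R>t,\,L\in D)&\leq C\,E\min\bigl(\mu(D),\,(1+R)^qt^{-q}\bigr)\\
&=C\int_0^{\mu(D)}P(1+R>ts^{1/q})\,ds\,.
\end{align*}
As $P(1+R>t)\leq Ct^{-\kappa}$, this proves \eqref{ui}.\eop

\textit{Proof of Theorem~\ref{Main}.} It suffices to prove convergence for test functions, symmetry, and that $\nu$ charges every open half-space $\{\langle\xi,x\rangle>0\}$. Homogeneity then follows from the regular variation of $\gamma$, and it implies $\nu\{\langle\xi,x\rangle=1\}=0$.

Write \eqref{split} as $U_0=X_-+X_+$. In cases (i) and (ii) we show that $\gamma(t)^{-1}E\varphi(X_\pm/t)\to\int\varphi\,d\nu_\pm$ and
\begin{equation}\label{indep}
P(\|X_-\|>\varepsilon t,\ \|X_+\|>\varepsilon t)=o(\gamma(t))\quad\text{for all }\varepsilon>0\,.
\end{equation}
This gives $\nu=\nu_-+\nu_+$. Indeed, if $\varepsilon$ is small and $\|x'\|\leq\varepsilon$, then $|\varphi(x+x')-\varphi(x)-\varphi(x')|\leq C\varepsilon1_{\{\|x\|>c\}}$.
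\smallskip

\textit{Case} (i). By Proposition~\ref{Pside}, $t^\kappa P(R_\pm>t)\to c_\pm$, where $c_\pm>0$ if $k_\pm(\kappa)=1$ and $c_\pm=0$ otherwise. By \eqref{weg},
\[
P(\|\Pi\|R_\pm>t,\ \|\Pi\|>K)\leq C\,E\min(R_\pm/t,1/K)\leq CK^{\kappa-1}t^{-\kappa}\,.
\]
So the event $\{\|\Pi\|>K\}$ is negligible as $K\to\infty$. On its complement the event in \eqref{indep} has probability $O(t^{-2\kappa})$, by independence of $R_-$ and $R_+$. This proves \eqref{indep}. Now insert a continuous cutoff in $\|\Pi\|$, condition on $L^+$, apply Proposition~\ref{Pside}, and remove the cutoff. We obtain convergence for $X_-$, with
\[
\int\varphi\,d\nu_-=c_-\int_\X\int_0^\infty E\varphi\bigl(s\Pi(V,L^+)v\bigr)\,\kappa s^{-\kappa-1}ds\,\pi_\kappa(dV,dv)\,.
\]
Both $\pi_\kappa$ and the law of $L^+$ have full support, and $\Pi(V,V^\perp)v=v$. So $\nu_-$ charges every nonempty open set if $c_->0$. The same applies to $\nu_+$, and at least one of $c_\pm$ is positive.
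\smallskip

\textit{Case} (ii). By symmetry we may assume $k_-(1)=1$. Let $D\in\F^+$ and let $f\leq f_+$ be the density of $P(\{L^+\in\cdot\}\cap D)$. For $\|v\|\leq2$ put
\begin{align*}
H_t(V,v)&=t\int f(V')\,\varphi\bigl(\Pi(V,V')v/t\bigr)\,\mu(dV')\,,\\
H(V,v)&=\int f(V')\,\varphi(Av)\,\Lambda_V(dV',dA)\,.
\end{align*}
Moving $v$ by $\varepsilon$ changes $\varphi(Av)$ by at most
\begin{equation}\label{mod}
C(\varepsilon\|A\|)^{1/2}\,1_{\{\|A\|>c\}}\,.
\end{equation}
By Lemma~\ref{Ltan} the functions $H_t,H$ are therefore uniformly bounded and equicontinuous in $v$, and $\sup_v|H_t-H|\to0$ in $\mu$-measure. In the same sense $H$ is a limit of uniformly bounded continuous functions. By Proposition~\ref{Pside}(b), the measures
\[
\rho_j=2^jP\bigl((L^-,2^{-j}y^-)\in\cdot\,,\ 2^j<R_-\leq2^{j+1}\bigr)
\]
converge weakly to a nonzero measure $\rho$, and their first marginals are uniformly absolutely continuous with respect to $\mu$. Hence $\int H_t\,d\rho_j\to\int H\,d\rho$ as $\min(j,t)\to\infty$. The events $\{R_-\leq1\}$ and $\{R_->t\}$ contribute $O(1/t)$ to $E(\varphi(X_-/t)1_D)$. Consequently
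\begin{align*}
t\,E\bigl(\varphi(X_-/t)1_D\bigr)&=\sum_{0\leq j\leq\log_2t}\int H_{t2^{-j}}\,d\rho_j+O(1)\\
&=\Bigl(\int H\,d\rho+o(1)\Bigr)\log_2t\,.
\end{align*}

Taking for $D$ the whole space gives $\nu_-$. By Lemma~\ref{Ltan} and $f_+>0$, this measure is nonzero and symmetric. It charges no linear hyperplane, because the range of $A$ is uniformly distributed under $\Lambda$. So it charges every open half-space.

For $D=\{R_+>K\}$, the integral $\int H\,d\rho$ tends to zero as $K\to\infty$ by dominated convergence. On the other hand, $P(\|X_+\|>\varepsilon t,\,R_+\leq K)=O(1/t)$ by \eqref{weg}. This proves \eqref{indep}. If $k_+(1)=1$, then $X_+$ is treated like $X_-$. Otherwise $ER_+<\infty$, and \eqref{weg} gives $\nu_+=0$.
\smallskip

\textit{Case} (iii). By Proposition~\ref{Pside}(a), both $R_\pm$ have a moment of order greater than one. Let $D\in\F^+$. Since $\|U_0\|\leq\|\Pi\|(R_-+R_+)$, \eqref{weg} gives
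\[
P(\{\|U_0\|>t\}\cap D)\leq\frac Ct\Bigl(E\bigl((K+R_+)1_D\bigr)+E\bigl(R_-1_{\{R_->K\}}\bigr)\Bigr)
\]
for every $K>0$. The choice $K=P(D)^{-1/2}$ yields
\begin{equation}\label{rare}
P(\{\|U_0\|>t\}\cap D)\leq C\,P(D)^c/t\,.
\end{equation}
The same proof works for $D\in\F^-$. It also works if $\F^+$ is enlarged by variables independent of the whole sequence $(g_n)$.

For later use we find the joint tails. Let $\omega^-=(g_k)_{k\leq0}$ and $\omega^+=(g_k)_{k\geq1}$, and consider the $\sigma$-finite measure
\[
\widehat P=\Lambda(dV,dV',dA)\,f_-(V)f_+(V')\,P(d\omega^-\mid L^-=V)\,P(d\omega^+\mid L^+=V')\,.
\]
It is well defined because the marginals of $\Lambda$ in $V$ and $V'$ vanish on $\mu$-null sets. Put $x_j=\Phi_jA(y^--y^+)$ for $j\in\ZZ$. We claim that, for every $J\geq0$ and every test function $\varphi$,
\begin{equation}\label{joint}
t\,E\varphi\bigl((U_j/t)_{|j|\leq J}\bigr)\to\int\varphi\bigl((x_j)_{|j|\leq J}\bigr)\,d\widehat P<\infty\,.
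\end{equation}

We may assume $\varphi\geq0$. First restrict both sides to the set where $R_\pm\leq K'$ and $\|B_i\|+\|B_i^{-1}\|+\|W_i\|\leq K$ for $|i|\leq J$. There $U_j=\Phi_j\Pi(y^--y^+)+O(1)$, and dropping the $O(1)$ changes the left side by $O(1/t)$. Partition the ranges of $(y^-,(\Phi_j)_{-J\leq j<0})$ and of $(y^+,(\Phi_j)_{0<j\leq J})$ into finitely many cells of diameter $\varepsilon$, and replace these variables by constants on each cell. The error is bounded as in \eqref{mod}, so both sides change by $O(\varepsilon^{1/2})$. By independence, the left side becomes a finite sum of terms
\[
t\iint f(V)f'(V')\,\widetilde\varphi\bigl(\Pi(V,V')/t\bigr)\,\mu(dV)\mu(dV')\,,
\]
with bounded $f,f'$ and test functions $\widetilde\varphi$. By \eqref{tan} they converge to the corresponding terms on the right.

It remains to remove the restriction. Each event $\{\|B_i\|+\|B_i^{-1}\|+\|W_i\|>K\}$ belongs to the past or the future of any given time $j$. By \eqref{rare} and stationarity, these events contribute arbitrarily little to the left side of \eqref{joint} when $K$ is large. Outside them $\|U_j\|\leq C_K(1+\|U_0\|)$, so \eqref{rare} also disposes of $\{R_\pm>K'\}$ when $K'$ is large. On the right we use monotone convergence. The limit is finite since the left side is bounded. This proves \eqref{joint}.

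Thus $\nu$ is the distribution of $x_0$ under $\widehat P$, restricted to $\RR^d\setminus\{0\}$. As in case (ii), it is symmetric and charges no linear hyperplane. By Lemma~\ref{Lbasic}(c), for a set of $V$ of positive measure the conditional law of $y^-$ given $L^-=V$ has two distinct support points $v_1,v_2\in V^\perp$. For $\Lambda_V$-almost all $A$ we have $Av_1\neq Av_2$. Whatever the value of $y^+$, it follows that $A(y^--y^+)\neq0$ with positive conditional probability. Since $f_\pm>0$ almost everywhere, $\nu\neq0$.\eop

\section{A Cauchy limit theorem via resampling}\label{S4}

In case (iii) the central limit theorem of \cite{HL} for the partial sums is replaced by the following result. Let $a_n=E(U_01_{\{\|U_0\|\leq n\}})$. Note that $a_n=0$ if $(B_1,W_1)$ and $(B_1,-W_1)$ have the same law.

\begin{Theorem}\label{Cauchy}
Assume {\rm(A1)--(A5)} and $k(1)<1$. Then
\[
\frac1n\sum_{j=1}^nU_j-a_n\stackrel{\mathcal D}{\to}X\quad\text{as }n\to\infty\,,
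\]
where $E\exp(it\langle\xi,X\rangle)=\exp(-|t|\psi(\xi))$ with $\psi(\xi)\geq0$. If $m=1$, then $\psi(\xi)>0$ for all $\xi\neq0$. In the model of Remark~\ref{RCA} we have $\psi(e_1)>0$.
\end{Theorem}

The telescoping of characteristic functions in Step 3 is taken from \cite{BJMW}. The letters $\delta$ and $\rho$ denote constants in $(0,1)$ which may change.
\medskip

\textit{Proof.} Let $S_j=U_1+\dots+U_j$ and $\overline U_j=\min(1,\|U_j\|/n)$. By Theorem~\ref{Main}, $E\overline U_0=O(n^{-1}\log n)$.
\smallskip

\textit{Step 1. Independent blocks.} The norm $\|Q_{aV}a\|$ is at most the sum of $\sigma(a,(V,v))$ over an orthonormal basis of $V^\perp$. By \eqref{growth}, the moments of order $1/2$ of $\|Q_{L_j^-}\Phi_j\|$ and $\|Q_{L_0^+}\Phi_j^{-1}\|$ therefore decay exponentially along multiples $j$ of $m$. We have $\Pi_j=\Pi_jQ_{L_j^-}$ and $I-\Pi_0=(I-\Pi_0)Q_{L_0^+}$. Since $\|\Pi\|$ and $\|B_1^{\pm1}\|$ have moments of order $1/2$, H\"older's inequality gives
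\begin{equation}\label{decay}
E\|\Pi_j\Phi_j\|^\delta+E\|(I-\Pi_0)\Phi_j^{-1}\|^\delta\leq C\rho^j\,,\qquad j\geq0\,.
\end{equation}
Let $U'$ be the stationary solution obtained by resampling all $g_i$ with $i\notin(-j,j]$. Then
\[
U_0-U_0'=\Pi_0\Phi_{-j}^{-1}(U_{-j}-U'_{-j})+(I-\Pi_0)\Phi_j^{-1}(U_j-U_j')\,,
\]
and \eqref{decay} implies $E\min(1,\|U_0-U_0'\|)\leq C\rho^j$.

Let $N=\lfloor n^\varepsilon\rfloor$ for a small $\varepsilon>0$, and cut $\{1,\dots,n\}$ into $\lfloor n/N\rfloor$ blocks of length $N$ and a remainder. For each block, resample the coefficients outside it, independently for different blocks. The resulting block sums are independent copies of $S_N$. Indices at distance more than $\log^2n$ from the ends of their block produce a negligible total error, by the last estimate. There are $O(N+nN^{-1}\log^2n)$ other indices, and this number times $E\overline U_0$ tends to zero. Hence $S_n/n$ differs by $o_P(1)$ from a sum of $\lfloor n/N\rfloor$ independent copies of $S_N/n$.
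\smallskip

\textit{Step 2. Large values at distant times.} We claim that
\begin{equation}\label{anti}
n\,E(\overline U_0\overline U_j)\leq C(\rho^j+n^{-\delta})\,,\qquad j\geq1\,.
\end{equation}
This time let $U'$ be obtained by resampling $(g_i)_{i\leq0}$. Then $U_0-U_0'\in L^+$. Let $N_j$ be the norm of $\Phi_j$ restricted to $L^+$, so that $N_j\leq\|\Pi_j\Phi_j\|$. We have
\[
\|U_j\|\leq N_j\|U_0\|+N_j'\,,\qquad N_j'=N_j\|U_0'\|+\|U_j'\|\,.
\]
For $\rho_1<1$ close to one, \eqref{decay} shows that $D=\{N_j>\rho_1^j\}\cup\{N_j'>\sqrt n\}$ has probability at most $C(\rho^j+n^{-\delta})$. This event depends only on $\F^+$ and the resampled variables. So \eqref{rare} gives $E(\overline U_0^21_D)\leq CP(D)^c/n$, and the Cauchy--Schwarz inequality gives $E(\overline U_0\overline U_j1_D)\leq CP(D)^{c/2}/n$. Outside $D$,
\[
\overline U_j\leq n^{-1/2}+(\rho_1^j\|U_0\|/n)^{1/2}\,.
\]
Since $P(\|U_0\|>t)\leq C/t$, we have $E(\overline U_0(\|U_0\|/n)^{1/2})\leq C/n$. This proves \eqref{anti}.
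\smallskip

\textit{Step 3. Convergence.} Fix $\xi$ and let $\Psi_j=E\exp(i\langle\xi,S_j\rangle/n)$. By stationarity,
\[
\Psi_{j+1}-2\Psi_j+\Psi_{j-1}=E\Bigl(\bigl(e^{i\langle\xi,U_0\rangle/n}-1\bigr)e^{i\langle\xi,S_{j-1}\rangle/n}\bigl(e^{i\langle\xi,U_j\rangle/n}-1\bigr)\Bigr)\,,
\]
which has modulus at most $CE(\overline U_0\overline U_j)$. Take $\varepsilon$ smaller than the $\delta$ in \eqref{anti}. Summing twice, we obtain for each fixed $J$
\begin{equation}\label{tele}
\limsup_{n\to\infty}\Bigl|\frac nN(\Psi_N-1)-n(\Psi_{J+1}-\Psi_J)\Bigr|\leq C\rho^J\,.
\end{equation}
The function
\[
e^{i\langle\xi,x_1+\dots+x_J\rangle}-1-i\sum_{j=1}^J\langle\xi,x_j\rangle1_{\{\|x_j\|\leq1\}}
\]
is bounded, of second order at the origin, and continuous almost everywhere for the homogeneous limit measure in \eqref{joint}. So \eqref{joint} extends to it. By the symmetry of that measure,
\[
n(\Psi_J-1)-iJ\langle\xi,a_n\rangle\to-\psi_J\,,\qquad\psi_J=\int\bigl(1-\cos\langle\xi,x_1+\dots+x_J\rangle\bigr)\,d\widehat P\,.
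\]
Now \eqref{tele} shows that $\psi(\xi)=\lim(\psi_{J+1}-\psi_J)=\lim\psi_J/J$ exists, and that $\frac nN(\Psi_N-1)-i\langle\xi,a_n\rangle\to-\psi(\xi)$. As $|\Psi_N-1|=O(Nn^{-1}\log n)$, we get
\[
\Psi_N^{\lfloor n/N\rfloor}e^{-i\langle\xi,a_n\rangle}\to e^{-\psi(\xi)}\,.
\]
Homogeneity gives $\psi(t\xi)=|t|\psi(\xi)$. Step 1 and the Cram\'er--Wold device yield the asserted convergence.
\smallskip

\textit{Step 4. Nondegeneracy.} By \eqref{joint}, the distribution of $(x_j)_{j\in\ZZ}$ under $\widehat P$, restricted to nonzero sequences, is shift invariant. Null events in $\F^-$ or in $\F^+$ are $\widehat P$-null, and $x_0\in L^-\cap L^+$ holds $\widehat P$-almost everywhere. Hence $x_j$ decays exponentially as $|j|\to\infty$. Let $D_j$ be the set where $\|x_i\|$ first attains its maximum at $i=j$. Splitting $\psi_J$ over $D_1,\dots,D_J$, shifting, and applying Fatou's lemma, we get
\[
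\psi(\xi)\geq\int_{D_0}\Bigl(1-\cos\Bigl\langle\xi,\sum_{i\in\ZZ}x_i\Bigr\rangle\Bigr)\,d\widehat P\,.
\]
Suppose $\psi(\xi)=0$. Applying this to all multiples of $\xi$ and shifting again, we find $\langle\xi,\sum_{i\in\ZZ}x_i\rangle=0$ almost everywhere. If $w$ spans the range of $A$, this means that on $\{x_0\neq0\}$
\begin{equation}\label{zero}
\Bigl\langle\xi,\sum_{i\geq1}\Phi_iw\Bigr\rangle=-\Bigl\langle\xi,\sum_{i\leq0}\Phi_iw\Bigr\rangle\,.
\end{equation}

For $m=1$ put $\tau=\|B_1\|$ and $\G=\sigma(B_1/\tau,B_2,B_3,\dots)$. In the model of Remark~\ref{RCA}, with $\xi=e_1$, let $\tau$ be the norm of the vector $(\theta_{n,i})_{1\leq n\leq i\leq d}$ of those coefficients which multiply the initial values. Let $\G$ be generated by this vector divided by $\tau$ and by all other $\theta_{n,i}$ with $n\geq1$.

In both situations $L^+$ is $\G$-measurable, and the left side of \eqref{zero} is $\tau$ times a $\G$-measurable linear function of $w$. The conditional law of $\tau$ given $\G$ has no atoms, and this remains true under $P(\cdot\mid L^+=V')$ for almost all $V'$. The right side of \eqref{zero} does not involve $\omega^+$. So, up to a $\widehat P$-null set, \eqref{zero} can hold only where its left side vanishes. Thus $\langle\xi,\sum_{i\geq1}x_i\rangle=0$ almost everywhere. By shift invariance $\langle\xi,x_0\rangle=0$ almost everywhere, which contradicts Theorem~\ref{Main}.\eop

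Case (iii) occurs arbitrarily close to constant coefficient models.

\begin{Corollary}\label{Small}
Let $B$ be an invertible matrix with $u$ eigenvalues outside and $d-u$ eigenvalues inside the unit circle, where $1\leq u\leq d-1$. Let $B_n=B+\varepsilon G_n$ with standard Gaussian matrices $G_n$. Let $W_n\in\mathcal L^p$, $p>2$, be independent of $G_n$ and not almost surely zero. Then for all sufficiently small $\varepsilon>0$ and all $\xi\neq0$, the function $tP(\langle\xi,U_0\rangle>t)$ has a finite positive limit, and $\langle\xi,n^{-1}\sum_{j=1}^nU_j-a_n\rangle$ converges to a nondegenerate Cauchy law.
\end{Corollary}

\textit{Proof.} Conditions (A1)--(A4) hold with $m=1$, and the constant in \eqref{dom} is $O(\varepsilon^{-d^2})$. Let $(M,l)$ be $(B_1,u)$ or $(B_1^{-1},d-u)$. It suffices to find $n$ with
\begin{equation}\label{goal}
\sup_xE\,\sigma(M^{(n)},x)<1\,.
\end{equation}
Indeed, this supremum is submultiplicative in $n$. By the lower bound in \eqref{sing}, $E\,s_{u+1}(\Phi_n)$ and $E\,s_u(\Phi_n)^{-1}$ then decay exponentially. This gives $k(1)<1$ and, by Jensen's inequality, (A5).

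Take $n=\lceil1/\varepsilon\rceil$. In a norm adapted to $B$, all matrices close to $B$ preserve and expand a fixed cone around its expanding subspace. The same holds for their inverses and the contracting subspace. Hence there are $\delta_0>0$ and $\rho<1$ with the following property. On the event $D$ that all $n$ perturbations have norm at most $\delta_0$, the product $a=M_n\cdots M_2$ satisfies $s_{l+1}(a)\leq C\rho^n$ and $\|a\|\leq C^n$. By \eqref{sing}, on $D$ and for $\delta\in(0,1)$,
\[
\sigma(M^{(n)},x)\leq C\cdot C^{n\delta}\bigl(\rho^n\|\Pi(M_1V,V_a)\|\bigr)^{1-\delta}\,.
\]
Fix $\delta$ with $C^\delta\rho^{1-\delta}<1$. By \eqref{dom} and Lemma~\ref{Ltan}(a), the expectation over $D$ is $O(\varepsilon^{-d^2}(C^\delta\rho^{1-\delta})^n)$. This tends to zero with $\varepsilon$.

The proof of Lemma~\ref{Lbasic}(b) gives $E\,\sigma(M^{(n)},x)^{3/2}\leq(C\varepsilon^{-d^2})^n$, whereas $P(D^c)\leq Cne^{-c/\varepsilon^2}$. By H\"older's inequality the expectation over $D^c$ tends to zero as well, uniformly in $x$. This proves \eqref{goal}.\eop

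\begin{Remark}
Cases (i) and (ii) occur too. Let $B_n=\tau G_n$ with a constant $\tau>0$, and let $W_n$ be as in Corollary~\ref{Small}. Then $\sigma(M,x)$ is distributed as $\tau\chi_{d-u}$ on the minus side and as $1/(\tau\chi_{d-u+1})$ on the plus side, for every $x$. Hence
\[
k_-(t)=(\sqrt2\tau)^t\,\frac{\Gamma(\frac{d-u+t}2)}{\Gamma(\frac{d-u}2)}\,,\qquad
k_+(t)=(\sqrt2\tau)^{-t}\,\frac{\Gamma(\frac{d-u+1-t}2)}{\Gamma(\frac{d-u+1}2)}\,,
\]
and $k_-(1)k_+(1)=1$. Condition (A5) reads $E\log\chi_{d-u}<-\log\tau<E\log\chi_{d-u+1}$. In this range case (ii) holds for $\tau=1/E\chi_{d-u}$, and case (i) holds for all other $\tau$.

Condition (A3) cannot be omitted from Theorem~\ref{Main}. If $B_1$ is confined to a small neighborhood of the matrix $B$ of Corollary~\ref{Small} and $W_1$ is bounded, then $U_0$ is bounded. Condition (A2) is stronger than what is needed in the causal case \cite{GLP}. It is what controls near tangencies, and we make no claim about coefficient laws which violate it.
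\end{Remark}

\end{document}
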